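\documentclass[authoryear,11pt]{elsarticle}
\usepackage{amssymb,amsmath,enumerate}
\newcommand{\tr}{{\rm tr}}
\newcommand{\etr}{{\rm etr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\T}{\top}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\hS}{\hat{\bm{\Sigma}}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\La}{\bm{\Lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{\bf Proof}

\begin{document}
\begin{frontmatter}
\title{Minimaxity and admissibility under Stein loss with fewer observations than the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a Gaussian covariance matrix of rank $r$ from $n<r$ observations under the Stein type loss. We show that every estimator with bounded risk has the column space of the data, and we determine the minimax risk and the exact cost of not knowing $r$. We then construct an orthogonally invariant estimator which is minimax and admissible among all estimators, for every ordering of the sample size, the dimension and the rank. Exchanging $n$ and $r$ preserves the unbiased estimate of risk and the minimax risk, but not admissibility: whenever $2\le n<r$, some minimax estimator is inadmissible although it becomes admissible after the exchange.
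\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that we observe the $p\times n$ matrix
\begin{align}\label{model}
\bm X=\bm B\bm Z ,
\end{align}
where the $r\times n$ matrix $\bm Z$ has independent standard normal entries and the unknown $p\times r$ matrix $\bm B$ has rank $r$. The columns of $\bm X$ form a sample from $\mathcal N_p(0,\Sg)$ with $\Sg=\bm B\bm B^\T$. Put
\[
\bm S=\bm X\bm X^\T,\qquad q=\min(n,r),\qquad m=\max(n,r).
\]
We assume that $q\ge2$ and, except in Theorem \ref{th.minimax}, that $r$ is known. An estimator $\hS$ is any measurable function of $\bm X$ whose values are positive semi--definite matrices of rank at most $q$. Following \cite{Tsukuma}, we use the Stein type loss
\begin{align}\label{loss}
L(\hS,\Sg)=\sum_{i=1}^q\ell\big(\lambda_i(\Sg^+\hS)\big),\qquad \ell(u)=u-1-\ln u,\quad \ell(0)=\infty ,
\end{align}
where $\Sg^+$ is the Moore--Penrose inverse and the sum is over the $q$ largest eigenvalues. The risk is $R(\hS,\Sg)=E[L(\hS,\Sg)]$.

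The model \eqref{model} covers five cases:
\begin{center}
$(i)$ $n<r=p$; \quad $(ii)$ $r=p\le n$; \quad $(iii)$ $r<p\le n$;\\
$(iv)$ $r\le n<p$; \quad $(v)$ $n<r<p$.
\end{center}
In the cases $(ii)$--$(iv)$ the sample reveals the column space of $\Sg$. In the cases $(i)$ and $(v)$ it does not, and these are our main concern.

For the case $(ii)$, \cite{JS} found the minimax risk. Orthogonally invariant minimax estimators were given by \cite{Stein86}, \cite{Takemura}, \cite{DS} and \cite{Perron}; the first of these is inadmissible \citep{ST}. For Bayesian constructions see \cite{Haff80,Haff91}, \cite{YB} and \cite{Yek}, and for large dimensional optimality see \cite{LW}. Singular cases were studied under other losses by \cite{Konno} and \cite{CW}. Closest to our work, \cite{Tsukuma} showed that the unbiased estimate of the risk under \eqref{loss} depends on $(n,p,r)$ only through $(m,q)$, and he extended the estimators of James and Stein and of Stein to the five cases. By the same route, \cite{HL} proved that the Haff type estimators improve on $\bm S/m$, the best multiple of $\bm S$.

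These results compare one estimator with another. They do not say how far the improvements can go. To our knowledge, neither the minimax risk nor an admissible improvement of $\bm S/m$ is known when $n<r$. There are two obstacles. An estimator must choose a subspace of dimension $n$, so that the problem is not convex. Moreover, as we shall see, admissibility cannot be read from the unbiased estimate of risk. We obtain the following results.
\begin{enumerate}[1.]
\item The estimators of James--Stein and Stein type of \cite{Tsukuma} are minimax among all estimators. When $r$ is unknown, the smallest possible excess over the minimax risk has a closed form (Theorem \ref{th.minimax}).
\item Let $\bm S=\bm H\bm L\bm H^\T$, with $\bm H$ a $p\times q$ semi--orthogonal matrix, $\bm L=\diag(l_1,\dots,l_q)$ and $l_1>\dots>l_q>0$. The estimator
\begin{align}\label{closed}
\hS_0=\bm H\,\diag\Big(\frac{l_1}{w_1},\dots,\frac{l_q}{w_q}\Big)\bm H^\T,\qquad w_i=m+\sum_{j=1}^q\frac{l_i-l_j}{l_i+l_j},
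\end{align}
is minimax in the five cases, and admissible if $q=2$.\label{page.closed} For every $q$, an arbitrarily small correction of the $w_i$ makes it minimax and admissible in the five cases (Theorem \ref{th.adm}).
\item Dominance passes from $(n,r)=(m,q)$ to $(n,r)=(q,m)$. Admissibility passes only in the opposite direction (Theorem \ref{th.fail}). Thus a solution of the case $(ii)$ does not in general solve the cases $(i)$ and $(v)$.
\end{enumerate}
When $n<r$, our priors are not carried by the parameter space. They lie on the part of its boundary made of the matrices of rank $n$.

Section \ref{main} contains the results and their proofs. Section \ref{numerical} evaluates the resulting guarantees in the settings of \cite{HL}.

\section{Main results}\label{main}

Put $x_i=\ln l_i$, so that $x$ lies in $\cC=\{x_1>\dots>x_q\}$, and write $\partial_i=\partial/\partial x_i$. Let
\[
t_{ij}=\frac{l_i-l_j}{l_i+l_j},\qquad \omega=\max_{i<q}\frac{l_{i+1}}{l_i},\qquad d_i=m+q+1-2i,
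\]
\[
\kappa_m=\sum_{i=1}^qE[\ln\chi^2_{m-i+1}],\qquad M(n,r)=\sum_{i=1}^q\ln d_i-\kappa_m .
\]
For a measurable $\phi:\cC\to(0,\infty)^q$, consider the orthogonally invariant estimator $\hS_\phi=\bm H\bm L\,\diag(\phi(x))\bm H^\T$. Its loss is
\begin{align}\label{loss.inv}
\sum_{i}(W_{ii}\phi_i-\ln\phi_i-1)-\ln|\bm W|,\qquad \bm W=\bm L^{1/2}\bm H^\T\Sg^+\bm H\bm L^{1/2}.
\end{align}
The eigenvalues of $\bm W$ are the positive eigenvalues of $\bm Z^\T\bm Z$, so $E\ln|\bm W|=\kappa_m$. The risk of $\hS_\phi$ depends only on the positive eigenvalues of $\Sg$, and not on $p$. Reciprocals of vectors are taken coordinatewise. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $(m,q)$.

\begin{proposition}[\cite{Tsukuma}]\label{pr.ure}
If $\phi$ is continuously differentiable on $\cC$ and the $\ln\phi_i$ and their derivatives are bounded, then $R(\hS_\phi,\Sg)=M(n,r)+E[U(\phi)]$, where
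\[
U(\phi)=\sum_{i}\Big\{\Big(m+\sum_{j\ne i}\frac1{t_{ij}}\Big)\phi_i+2\partial_i\phi_i-\ln(d_i\phi_i)-1\Big\}.
\]
In particular, $U(\phi)\le\sum_i\ell(d_i\phi_i)$ for constants $\phi_1\le\dots\le\phi_q$.
\end{proposition}

\subsection{The structure of the problem when $n<r$}

We first remove the choice of a subspace.

\begin{proposition}\label{pr.range}
Assume that $n<r$ or $r=p$, and that $\hS$ has bounded risk over the matrices of rank $r$.
\begin{enumerate}[$(a)$]
\item For Lebesgue almost every $\bm X$, the matrices $\hS$ and $\bm X$ have the same column space.
\item There is a $\phi$ such that, for every $\Sg$ of rank at least $q$,
\[
R(\hS_\phi,\Sg)\le\int R(\hS,\bm O\Sg\bm O^\T)\,d\bm O ,
\]
where $d\bm O$ is the Haar probability. If equality holds with a finite value at some $\Sg$, then $\hS=\hS_\phi$ almost everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
Part $(a)$ is clear if $n\ge r=p$. Let $n<r=p$. Since $\ell(u)\ge u/2-1$, the expectation of $\tr(\Sg^{-1}\hS)$ is bounded, say by $C_0$. Take $\Sg=\bm I-(1-\eta^2)uu^\T$ and average over the unit vector $u$. This gives
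\[
E_{\bm I}\Big[\int u^\T\hS u\;\eta^{-n}e^{-(\eta^{-2}-1)|\bm X^\T u|^2/2}\,du\Big]\le C_0\eta^2 .
\]
Let $\bm X$ have rank $n$ and column space $\mathcal V$. By Laplace's method, as $\eta\to0$, the measure in the inner integral tends to a positive multiple of the uniform measure on the unit sphere of $\mathcal V^\perp$, which has codimension $n$. By Fatou's lemma, $\hS$ vanishes on $\mathcal V^\perp$ almost everywhere. It has rank $n$ because its risk is finite.

If $n<r<p$, draw a uniform subspace $\mathcal E$ of dimension $r$, and then $\bm X$ with standard normal columns in $\mathcal E$. For $\Sg$ with column space $\mathcal E$, the loss depends only on the compression of $\hS$ to $\mathcal E$. By the previous case, $\hS$ has rank $n$ and $u^\T\hS u=0$ on $\mathcal E\cap\mathcal V^\perp$. Given $\bm X$, this is a uniform nonzero subspace of $\mathcal V^\perp$, so $\hS$ vanishes on $\mathcal V^\perp$. As the law of $\bm X$ is equivalent to the Lebesgue measure, $(a)$ follows.

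For $(b)$, average $\bm O^\T\hS(\bm O\bm X\bm Q)\bm O$ over orthogonal $\bm O$ and $\bm Q$. If $\Sg$ has rank at least $q$, then $\bm O\bm X\bm Q$ has a density. By $(a)$, the averaged matrices almost surely have the column space of $\bm X$, and the loss is strictly convex on such matrices. The average is finite by the above bound on the trace. It is equivariant, and changing the signs of the singular vectors shows that it has the form $\hS_\phi$. Jensen's inequality and its equality case give $(b)$. \qed
\end{proof}

The next result explains why dominance results can be unified. It rests on the polar decomposition of a Gaussian matrix (see \cite{Chikuse}).

\begin{proposition}\label{pr.exchange}
Let $n<r$, $\bm G=\bm X^\T\bm X$ and $\bm V=\bm X\bm G^{-1/2}$. Let $\hat\La$ be any estimator based on a Wishart matrix $\mathcal W_q(m,\La)$, with risk $R_0(\hat\La,\La)$ under the ordinary Stein loss. Then
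\[
R\big(\bm V\hat\La(\bm G)\bm V^\T,\Sg\big)=E\big[R_0\big(\hat\La,(\bm V^\T\Sg^+\bm V)^{-1}\big)\big].
\]
\end{proposition}

\begin{proof}
We may take $p=r$. Since $d\bm X\propto|\bm G|^{(m-q-1)/2}d\bm G\,d\bm V$ and $\tr(\Sg^{-1}\bm S)=\tr(\bm V^\T\Sg^{-1}\bm V\bm G)$, the law of $\bm G$ given $\bm V$ is $\mathcal W_q(m,\La)$ with $\La^{-1}=\bm V^\T\Sg^{-1}\bm V$. The positive eigenvalues of $\Sg^{-1}\bm V\hat\La\bm V^\T$ are those of $\La^{-1}\hat\La$. \qed
\end{proof}

This correspondence maps $\hS_\phi$ to $\hS_\phi$. Hence every risk inequality of the case $(ii)$ holds when $n<r$, however it was proved.

Lower bounds come from the boundary of the parameter space. For a real $s\ge q$, define
\[
\bar R_s(\phi,\La)=E\Big[\sum_i\big\{(W_{ii}+s-q)\phi_i-\ln\phi_i-1\big\}\Big],
\]
where the expectation is taken in the \emph{square model} $n=r=p=q$ with covariance matrix $\La$.

\begin{lemma}\label{le.boundary}
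Let $n\le r=p$ and $\Sg_\eta=\diag(\La,\eta\bm I_{m-q})$. For every $\phi$,
\[
\liminf_{\eta\to0}R(\hS_\phi,\Sg_\eta)\ge\bar R_m(\phi,\La)-\kappa_m .
\]
If the $\ln\phi_i$ are bounded, the risk converges to the right--hand side.
\end{lemma}

\begin{proof}
Splitting the rows of $\bm Z$, we have $\bm G_\eta=\bm Z_1^\T\La\bm Z_1+\eta\bm Z_2^\T\bm Z_2$ and $W_{ii}=|\bm Z_1v_i|^2+|\bm Z_2v_i|^2$, where the $v_i$ are unit eigenvectors of $\bm G_\eta$. Now $\bm G_\eta\to\bm G_0$ almost surely. The laws also converge in total variation, because $\bm G_0$ has a density and is independent of $\bm Z_2$. By Lusin's theorem, $\phi(x)$ converges in probability, and so does the nonnegative loss \eqref{loss.inv}. At $\eta=0$ we have $E[\,|\bm Z_2v_i|^2\mid\bm Z_1]=m-q$. Fatou's lemma gives the first claim and dominated convergence the second. \qed
\end{proof}

\subsection{A risk bound for the estimator \eqref{closed}}

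\begin{proposition}\label{pr.key}
For every real $m\ge q$ and every $x\in\cC$,
\[
\sum_i\ln w_i\ge\sum_i\ln d_i\qquad\text{and}\qquad U(1/w)\le-\frac{\omega}{32m^2}.
\]
\end{proposition}

\begin{proof}
Let $\sigma(u)=1/(1+e^{-u})$ and define
\[
z(u)=\sum_k\sigma(u-x_k),\qquad w(u)=m-q+2z(u),\qquad \nu(u)=\frac{w'(u)}{w(u)^2}.
\]
Then $w(x_i)=w_i\in[1,2m]$. Put $\nu_j=\nu(x_j)$ and
\[
a_j=\sum_{i<j}(1-t_{ij}),\qquad b_j=\sum_{i>j}(1-t_{ji}),\qquad s_j=\sum_{i\ne j}(1-t_{ij}^2)\ge a_j+b_j .
\]
Since $2\partial_jw_j=s_j$ and $2w'(x_j)=1+s_j$,
\begin{align}\label{U0}
U(1/w)=\sum_i\ln\frac{w_i}{d_i}-\sum_{i<j}\frac{1-t_{ij}^2}{t_{ij}}\int_{x_j}^{x_i}\nu-\sum_j\frac{2s_j}{1+s_j}\nu_j .
\end{align}

First, we rewrite the logarithmic term. The $w_i$ and the $d_i$ lie in $(m-q,m+q)$ and have the same sum. Hence
\[
\sum_i\ln\frac{w_i}{d_i}=\int_{m-q}^{m+q}\sum_i\big\{(v-d_i)_+-(v-w_i)_+\big\}\frac{dv}{v^2}.
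\]
Substitute $v=w(u)$ and let $N=N(u)$ be the number of the $x_j$ below $u$. Then
\[
\sum_i(v-d_i)_+=\max_{k\in\mathbb Z}(2zk-k^2),\qquad
\sum_i(v-w_i)_+=2zN-N^2-\!\!\sum_{x_j<u<x_i}\!\!(1-t_{ij}).
\]
With $\psi(v)=\max_{k\in\mathbb Z}(2vk-k^2)=v^2-{\rm dist}(v,\mathbb Z)^2$, we obtain
\begin{align}\label{logterm}
\sum_i\ln\frac{w_i}{d_i}=\int_{\mathbb R}\psi(z-N)\,\nu+\sum_{i<j}(1-t_{ij})\int_{x_j}^{x_i}\nu .
\end{align}
This proves the first inequality.

Secondly, we bound $\psi(z-N)$. If $0\le e_1\le\dots\le e_J\le1/2$ and $E_j=e_1+\dots+e_j$, then
\begin{align}\label{comb}
\psi(E_J)\le2\sum_{j\le J}e_j\,(E_{j-1}+e_j\wedge E_{j-1}).
\end{align}
This is clear for $J\le1$. For $J\ge2$, expand $E_J^2=2\sum e_jE_{j-1}+\sum e_j^2$ and use $e_{j-1}^2\le e_j(e_j\wedge E_{j-1})$ for $2\le j<J$. It remains to see that
\[
e_{J-1}^2+e_J^2-{\rm dist}(E_J,\mathbb Z)^2\le2e_J(e_J\wedge E_{J-1}).
\]
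This is immediate if $E_{J-1}\ge e_J$. Otherwise it follows from $e_{J-1}\le E_{J-1}$ and ${\rm dist}(E_J,\mathbb Z)\ge e_J-E_{J-1}\ge0$.

Now $z-N=\sum_{x_j>u}\sigma(u-x_j)-\sum_{x_j<u}\sigma(x_j-u)$, and $\psi$ is even and nondecreasing on $[0,\infty)$. So $\psi(z-N)$ is at most the sum of the values of $\psi$ at these two sums. For $u<x_j<x_i$ we have $\sigma(u-x_i)\le(1-t_{ij})\sigma(u-x_j)$, and a symmetric inequality holds on the other side. Thus \eqref{comb} gives
\begin{align}\label{psibound}
\psi(z-N)\le2\sum_{x_j>u}(a_j+a_j\wedge1)\sigma(u-x_j)^2+2\sum_{x_j<u}(b_j+b_j\wedge1)\sigma(x_j-u)^2 .
\end{align}

Thirdly, we describe $\nu$. As a rational function of $e^u$, $w$ increases between its poles $-l_k$ and has $q$ simple zeros $-\theta_k\le0$. The partial fraction expansion of $1/w$ has positive residues. Therefore $\nu$ is a positive combination of functions $e^u/(e^u+\theta)^2$ with $\theta\ge0$. Put $\tau_j=-\nu'(x_j)/\nu_j\in[-1,1]$. We claim that
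\begin{gather}
\int_{x_j}^{x_i}\nu\ge t_{ij}(\nu_i+\nu_j)\qquad(i<j),\label{nu1}\\
\int_{-\infty}^{x_j}\!\sigma(u-x_j)^2\nu(u)\,du\le\frac{5+3\tau_j}{16}\nu_j,\quad
\int_{x_j}^{\infty}\!\sigma(x_j-u)^2\nu(u)\,du\le\frac{5-3\tau_j}{16}\nu_j .\label{nu2}
\end{gather}
These inequalities are linear in $\nu$, so we may take $\nu(u)=e^u/(e^u+\theta)^2$. Then \eqref{nu1} reduces to $l_i/(l_i+\theta)\ge l_j/(l_j+\theta)$. The substitution $t=\tanh(|u-x_j|/2)$ turns the integrals in \eqref{nu2} into $\nu_jI(-\tau_j)$ and $\nu_jI(\tau_j)$, where
\[
I(\tau)=\int_0^1\frac{(1-t)^2}{2(1+\tau t)^2}\,dt .
\]
This function is convex, $I(-1)=1/2$ and $I(1)=3/2-2\ln2<1/8$, which gives \eqref{nu2}.

Finally, combine \eqref{U0}, \eqref{logterm} and \eqref{psibound}--\eqref{nu2} with $2s/(1+s)\ge s\wedge1$. We get $U(1/w)\le\sum_j\nu_jF_j(\tau_j)$, where
\[
F_j(\tau)=\frac{5+3\tau}8(a_j+a_j\wedge1)+\frac{5-3\tau}8(b_j+b_j\wedge1)-a_j-b_j-s_j\wedge1 .
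\]
This affine function satisfies $F_j(-1)\le0$ and $F_j(1)\le-b_j/2$, so $F_j(\tau_j)\le-(1+\tau_j)b_j/4$. Since $\sigma''\le\sigma'$ and $\sigma'(0)-\sigma''(0)=1/4$,
\[
(1+\tau_j)\nu_j\ge\frac{w'(x_j)-w''(x_j)}{w_j^2}\ge\frac1{2w_j^2}\ge\frac1{8m^2}.
\]
The result follows from $\sum_jb_j\ge\omega$. \qed
\end{proof}

\subsection{A family of priors}

Take $p=r$. The singular value decomposition of $\bm X$ shows that $(x,\bm H)$ has a density proportional to
\[
K(x)\,\etr\big(-\tfrac12\bm H^\T\Sg^{-1}\bm H\bm L\big),\qquad K(x)=|\bm L|^{(m-q+1)/2}\prod_{i<j}(l_i-l_j),
\]
where $\etr=\exp\tr$. So $x$ has a density $Kf_{\Sg}$, where $f_{\Sg}$ is of the form
\begin{align}\label{laplace}
f(x)=\int\etr\big(-\tfrac12\Om\bm L\big)\,\mu(d\Om).
\end{align}
Here $\mu=\mu_{\Sg}$ is proportional to the law of $\bm H^\T\Sg^{-1}\bm H$ for a uniform $r\times q$ semi--orthogonal $\bm H$. Moreover $E[W_{ii}\mid x]$ equals $w_i^f:=-2\partial_i\ln f$. By \eqref{loss.inv}, the integrated risk of $\hS_\phi$ under a finite prior with marginal density $Kf$ is $\mathcal R(\phi,f)-\kappa_m\int Kf$, where
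\begin{align}\label{bayes}
\mathcal R(\phi,f)=\int_{\cC}\sum_i\big\{\ell(\phi_iw_i^f)+\ln w_i^f\big\}Kf\,dx .
\end{align}
In the same way, $\bar R_m(\phi,\La)=\mathcal R(\phi,\bar f_{\La})$, where $\bar f_{\La}$ is $|\bm L|^{-(m-q)/2}$ times the function $f_{\La}$ of the square model.

For matrices $\bm A$ and $\bm D$ of sizes $q\times q$ and $q\times(m-q)$, put
\[
\Om=\bm A\bm A^\T+\bm A^\T\bm A,\qquad\tilde\Om=\Om+\bm D\bm D^\T ,
\]
and let $y_1\ge\dots\ge y_q$ be the logarithms of the eigenvalues of $\Om^{-1}$. For a function $g(\bm A,\bm D)\ge0$ invariant under $(\bm A,\bm D)\mapsto(\bm O\bm A\bm O^\T,\bm O\bm D)$, let
\[
f_g(x)=\int g\;\etr\big(-\tfrac12\tilde\Om\bm L\big)\,d\bm A\,d\bm D .
\]
Let $P_x$ and $E_x$ refer to independent entries $A_{ij}\sim\mathcal N(0,(l_i+l_j)^{-1})$ and $D_{ik}\sim\mathcal N(0,l_i^{-1})$. As $\tr(\Om\bm L)=\sum_{i,j}(l_i+l_j)A_{ij}^2$, Gaussian integration gives, with $w^g=w^{f_g}$,
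\begin{align}\label{fg}
Kf_g\propto E_x[g]\prod_{i<j}t_{ij},\qquad w_i^g=w_i-2\partial_i\ln E_x[g]=\frac{E_x[g\,l_i\tilde\Omega_{ii}]}{E_x[g]} .
\end{align}
The choice $g=1$ yields \eqref{closed}. The factor $\prod_{i,j}(l_i+l_j)^{-1/2}$ which appears here is familiar as the Bures volume density \citep{Hall}.

If $\int Kf_g<\infty$, then $f_g$ comes from a finite prior in the model $(n,r)=(m,q)$. If in addition $g$ depends only on $\bm A$, integrating out $\bm D$ shows that $f_g$ is a mixture of the $\bar f_{\La}$ with finite total mass. This last description makes sense for every real $m\ge q$, with $l_i\tilde\Omega_{ii}$ replaced by $m-q+l_i\Omega_{ii}$ in \eqref{fg}.

Put $\bm T=\bm L^{1/2}\Om\bm L^{1/2}$, $\tilde{\bm T}=\bm L^{1/2}\tilde\Om\bm L^{1/2}$ and $\zeta=y-x$. The first and second $x$--derivatives of the density of $\bm A$, divided by this density, are
\[
\pi_i=\tfrac12(w_i-m+q-T_{ii}),\qquad\pi_{ij}=\pi_i\pi_j+\tfrac12\partial_jw_i-\tfrac12T_{ii}\bm 1_{\{i=j\}} .
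\]
They have mean zero, and their moments are bounded uniformly in $x$. The same is true for the density of $(\bm A,\bm D)$.

\begin{lemma}\label{le.moments}
Uniformly over the closure of $\cC$, we have $|\zeta_i|\le\|\ln\bm T\|$ and
\begin{align}\label{tails}
E_x\,e^{\|\ln\bm T\|/8}+E_x\,e^{\|\ln\tilde{\bm T}\|/8}\le C .
\end{align}
Moreover, for some $c_0\in(0,1]$,
\begin{align}\label{scores}
\begin{gathered}
E_x[\zeta_j\pi_i]=\bm 1_{\{i=j\}}+O(\omega^{c_0}),\qquad E_x[\zeta_j\pi_{ii}]=O(\omega^{c_0}),\\
E_x[\zeta_j\zeta_k\pi_{ii}]=2\cdot\bm 1_{\{i=j=k\}}+O(\omega^{c_0}).
\end{gathered}
\end{align}
\end{lemma}

\begin{proof}
The bound on $\zeta_i$ follows from $\lambda_{\min}(\bm T)\bm L^{-1}\preceq\Om\preceq\lambda_{\max}(\bm T)\bm L^{-1}$. Write $A_{ij}=\xi_{ij}(l_i+l_j)^{-1/2}$ with standard normal $\xi_{ij}$, and let $p_{ij}=l_i/(l_i+l_j)$. Then
\[
T_{ij}=\sum_k\sqrt{p_{ik}p_{jk}}\,(\xi_{ik}\xi_{jk}+\xi_{ki}\xi_{kj}).
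\]
Thus $\tr\,\bm T=|\xi|^2$ and $\bm T\succeq\bm N\bm N^\T$, where $N_{ij}=\sqrt{p_{ij}}\,\xi_{ij}$. Each leading minor of $\bm N$ is affine in its last diagonal variable, with slope $2^{-1/2}$ times the preceding minor. Since $\sup_bE|\xi_{11}+b|^{-1/2}<\infty$, induction gives $E|\det\bm N|^{-1/2}\le C$. Now $\lambda_{\min}(\bm T)\ge(\det\bm N)^2|\xi|^{2-2q}$, and $\tilde{\bm T}-\bm T$ is a standard Wishart matrix. So \eqref{tails} follows from the Cauchy--Schwarz inequality.

Define $\bm T^\infty$ by replacing $p_{ij}$ with $1$, $1/2$ or $0$ according as $i<j$, $i=j$ or $i>j$. It also satisfies \eqref{tails}, and $\|\bm T-\bm T^\infty\|\le C\sqrt\omega\,|\xi|^2$. Hence $\pi_i$ and $\pi_{ii}$ are within $O(\sqrt\omega)$ in $L^2$ of variables $\pi_i^\infty$ and $\pi_{ii}^\infty$ which do not depend on $x$.

The product of the $k$ largest eigenvalues of $\Om$ is the norm of its $k$th exterior power. Therefore $\exp(-\sum_{i>q-k}\zeta_i)=\|\bm J(\wedge^k\bm T)\bm J\|$, where $\bm J$ is diagonal, with one entry equal to $1$ and the others at most $\sqrt\omega$. It follows that
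\[
\exp\Big(-\sum_{i>q-k}\zeta_i\Big)=\Delta_k+O(\sqrt\omega\,|\xi|^{2k}),
\]
where $\Delta_k$ is the lower right principal minor of order $k$ of $\bm T^\infty$. Apply $|\ln u-\ln v|\le b^{-1}\{|u-v|/(u\wedge v)\}^b$ with a small $b>0$, and use \eqref{tails} for the negative moments. We find that $\zeta$ is within $O(\omega^{c_0})$ in $L^4$ of a vector $\zeta^\infty$ which does not depend on $x$.

It remains to identify the limits in \eqref{scores}. Let $F$ be a polynomial of degree at most two, $e_i$ the $i$th basis vector, and $G(t)=E_{x+te_i}[F(y-x)]$. Its first two derivatives are obtained by inserting $\pi_i$ and $\pi_{ii}$ in the expectation. As $\omega\to0$, the functions $G$, $G'$ and $G''$ converge uniformly on $[-1,1]$, and $G(t)\to E[F(\zeta^\infty+te_i)]$. Hence $E[F(\zeta^\infty)\pi_i^\infty]=E[\partial_iF(\zeta^\infty)]$ and $E[F(\zeta^\infty)\pi^\infty_{ii}]=\partial_i^2F$. This proves \eqref{scores}. \qed
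\end{proof}

Write $\langle x\rangle=1+x_1-x_q$. We shall use functions $g$ such that, for some $k\ge0$ and $C_g<\infty$,
\begin{align}\label{growth}
g\le C_g\langle y\rangle^{-k},\qquad E_x[g]\ge C_g^{-1}\langle x\rangle^{-k},\qquad w_i^g\ge\tfrac12 .
\end{align}
We make the corresponding priors finite by means of the factor
\[
\chi(y)=(1+|y|)^{-a}(1+|y|/N)^{-q-1},\qquad0\le a\le1,\quad N\ge1 .
\]
Put $\theta(x)=a/(1+|x|)+1/(N+|x|)$. The mean value theorem gives $|\chi(y)/\chi(x)-1|\le C\theta(x)(1+|\zeta|)^{q+4}$, and \eqref{growth} gives $g\le C_g^2(1+2|\zeta|)^kE_x[g]$. By \eqref{fg} and \eqref{tails}, for small $a$ and large $N$,
\begin{align}\label{cut}
E_x[g\chi]=\chi(x)E_x[g]\,\{1+O(\theta(x))\},\qquad w^{g\chi}=w^g+O(\theta(x)),
\end{align}
with constants which may depend on $g$. In particular $\int Kf_{g\chi}<\infty$. The same bounds show that $w^g$ is bounded.

The next lemma uses the method of \cite{Blyth}. Its growth condition plays the role of the recurrence condition of \cite{Brown71}.

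\begin{lemma}\label{le.blyth}
Let $g$ satisfy \eqref{growth} with $k=q-2$, and let $\phi^*=1/w^g$. Then $\hS_{\phi^*}$ is admissible when $(n,r)=(m,q)$. If $g$ depends only on $\bm A$, it is also admissible when $(n,r)=(q,m)$. Both statements hold for every $p\ge r$.
\end{lemma}

\begin{proof}
Suppose that $R(\hS,\cdot)\le R(\hS_{\phi^*},\cdot)$. Fixing the column space of $\Sg$ and compressing $\hS$ to it, we may take $p=r$. The risk of $\hS_{\phi^*}$ is bounded, so Proposition \ref{pr.range} yields a $\phi$ with $R(\hS_\phi,\cdot)\le R(\hS_{\phi^*},\cdot)$. If $n<r$, Lemma \ref{le.boundary} turns this into $\bar R_m(\phi,\cdot)\le\bar R_m(\phi^*,\cdot)$. In both cases, integration gives $\mathcal R(\phi,f_{g\chi})\le\mathcal R(\phi^*,f_{g\chi})$. By \eqref{bayes} and \eqref{cut},
\[
\int_{\cC}\sum_i\ell(\phi_iw_i^{g\chi})Kf_{g\chi}\le\int_{\cC}\sum_i\ell\Big(\frac{w_i^{g\chi}}{w_i^g}\Big)Kf_{g\chi}\le C\int_{\cC}\theta^2\chi\,\langle x\rangle^{2-q}dx ,
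\]
where $C$ may depend on $g$. The measure $\langle x\rangle^{2-q}dx$ gives mass at most $Cu^2$ to $\cC\cap\{|x|\le u\}$, and $\theta^2\chi$ decreases with $|x|$. So the last integral is at most
\[
C\int_0^\infty\Big\{\frac{a^2}{(1+u)^2}+\frac1{(N+u)^2}\Big\}\frac{u\,du}{(1+u)^a}\le C\Big(a+\frac{N^{-a}}a\Big).
\]
Take $N=e^{1/a^2}$ and let $a\to0$. By Fatou's lemma, $\phi=\phi^*$ almost everywhere. Hence equality holds in Proposition \ref{pr.range}$(b)$, and $\hS$ has the same risk as $\hS_{\phi^*}$. \qed
\end{proof}

\subsection{The minimax risk, with known or unknown rank}

For a real $s\ge n$, put $\Phi(s)=\sum_{i=1}^n\ln(s+n+1-2i)$.

\begin{theorem}\label{th.minimax}
If $n<r$, the minimax risk over all estimators is $M(n,r)$. More generally, let $n\le r_0\le r_1\le p$ with $n<r_1$, and let $\Phi_0$ be an affine function which agrees with $\Phi$ at $r_0$ and $r_1$. Then
\begin{align}\label{price}
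\inf_{\hS}\ \max_{r_0\le r\le r_1}\ \sup_{{\rm rank}(\Sg)=r}\big\{R(\hS,\Sg)-M(n,r)\big\}=\max_{r_0\le s\le r_1}\big\{\Phi(s)-\Phi_0(s)\big\}.
\end{align}
The infimum is attained by $\hS_\phi$ with $\phi_i=1/(s+n+1-2i)$, where $s$ is the maximizer.
\end{theorem}

\begin{proof}
The first assertion is the case $r_0=r_1$. By Proposition \ref{pr.ure}, the excess risk of the stated estimator at rank $r$ is at most $\Phi(s)+(r-s)\Phi'(s)-\Phi(r)$. This is zero if $r_0=r_1$. Otherwise the tangent at $s$ is parallel to $\Phi_0$, so the bound equals $\Phi(s)-\Phi_0(s)+\Phi_0(r)-\Phi(r)$. By concavity, it is at most $\Phi(s)-\Phi_0(s)$.

Conversely, let an estimator have excess risk at most $\rho<\infty$. By Proposition \ref{pr.range} at rank $r_1$, so does some $\hS_\phi$. Lemma \ref{le.boundary} gives $\bar R_r(\phi,\La)\le\Phi(r)+\rho$ for $r\in\{r_0,r_1\}$ and all $\La$. As $\bar R_s$ is affine in $s$,
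\[
\bar R_s(\phi,\La)\le\Phi_0(s)+\rho\qquad(r_0\le s\le r_1).
\]
Average this inequality over the normalized prior which corresponds to $f_\chi$, with $a=0$ and with $m$ replaced by $s$. By \eqref{bayes}, by \eqref{cut} with $g=1$, and by Proposition \ref{pr.key}, the left--hand side is then at least
\[
\inf_x\sum_i\ln w_i^\chi\ge\Phi(s)-O(1/N).
\]
Letting $N\to\infty$ gives $\rho\ge\Phi(s)-\Phi_0(s)$. \qed
\end{proof}

For $n\ge r$, the minimax risk is also $M(n,r)$, by the result of \cite{JS} applied in a fixed column space. Thus the estimators of James--Stein and Stein type of \cite{Tsukuma}, whose risks are at most $M(n,r)$, are minimax in the five cases. Since $-\Phi''(s)\ge n/s^2$, the quantity \eqref{price} is at least $n(1-r_0/r_1)^2/8$.

\subsection{An admissible minimax estimator}

Let $d=(d_1,\dots,d_q)$ and, for $\delta,\eps>0$, define
\[
P(y)=(y_1-y_q)\Big\{\min_{t\in\mathbb R}\sum_id_i^2(y_i-t)^2\Big\}^{-(q-1)/2},\qquad
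\gamma(y)=\eps\sum_{i<q}e^{-\delta(y_i-y_{i+1})},
\]
\[
h(y)=P(y+\eps^{-2}d)\,\{1-\gamma(y)\}.
\]
Regarding $h$ as a function of $\bm A$, we consider the estimator
\begin{align}\label{star}
\hS_*=\bm H\,\diag\Big(\frac{l_i}{w_i^h}\Big)\bm H^\T,\qquad w_i^h=m-q+\frac{E_x[h(y)\,l_i\Omega_{ii}]}{E_x[h(y)]} .
\end{align}
It is scale equivariant, and $w^h$ depends on $(n,p,r)$ only through $(m,q)$. The first factor of $h$ has the decay required by Lemma \ref{le.blyth}. Its square root is superharmonic, which is the device of \cite{Stein81}. The second factor absorbs the errors which arise when two eigenvalues are only moderately separated.

\begin{theorem}\label{th.adm}
In each of the five cases, $\hS_0$ is minimax, and it is admissible if $q=2$. For all $m\ge q\ge2$, there is a $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and all sufficiently small $\eps$, the estimator $\hS_*$ is minimax and admissible in each of the five cases. Its risk is everywhere smaller than $M(n,r)$, and $\sup_x|w^h-w|\le C\eps$.
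\end{theorem}

\begin{proof}
The claims on $\hS_0$ follow from Propositions \ref{pr.ure} and \ref{pr.key}, and from Lemma \ref{le.blyth} with $g=1$. For $\hS_*$, take $\delta\le c_0\wedge(1/64)$ small and $q\eps\le\delta$. The constants below do not depend on $\delta$ or $\eps$. Put
\[
\beta(x)=\frac{q-2}{\eps^{-2}+x_1-x_q},\qquad\beta_j=\beta^j+\delta^j\gamma\quad(j=1,2,3).
\]
Since $\beta,\gamma\le\delta$, we have $\beta_1\le2\delta$, $\beta_1^2\le2\beta_2$, $\beta_{j+1}\le\delta\beta_j$ and $\beta\delta\gamma\le\sqrt\delta\,\beta_2$.

First, we study $h$ on the closure of $\cC$. Let $\mathcal L=\sum_id_i^{-2}\partial_i^2$. In the coordinates $d_iy_i$, the function $P$ depends only on the projection $z$ onto $d^\perp$, a space of dimension $q-1$. It is a linear form in $z$ divided by $|z|^{q-1}$. Hence $\mathcal LP=0$. On the closure of $\cC$, this linear form is comparable to $|z|$. By homogeneity and Euler's identity, $P_\eps=P(\cdot+\eps^{-2}d)$ satisfies $|\nabla^jP_\eps|\le C\beta^jP_\eps$ and $|\nabla P_\eps|\ge c\beta P_\eps$. (For $q=2$, $P_\eps$ is constant and $\beta=0$.) Also $|\nabla^j\gamma|\le C\delta^j\gamma$ and $\mathcal L\gamma\ge c\delta^2\gamma$. Consequently $|\nabla^jh|\le C\beta_jh$ for $j=1,2,3$, and
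\begin{align}\label{super}
\mathcal Q(h):=\sum_i\frac1{d_i^2}\Big\{4\frac{\partial_i^2h}h-2\Big(\frac{\partial_ih}h\Big)^2\Big\}\le-c\beta_2+C\beta\delta\gamma\le-(c-C\sqrt\delta)\beta_2 .
\end{align}

Secondly, we pass to $\bar h(x)=E_x[h(y)]$, a smooth symmetric function on $\mathbb R^q$. Expand $h(y)/h(x)$ about $x$. By the above bounds along the segment from $x$ to $y$, the Taylor remainder of order $j\le3$ is at most
\[
C\beta_j(x)\,(1+\|\ln\bm T\|)^{q+6}\,e^{2\delta\|\ln\bm T\|}.
\]
By \eqref{tails}, this is $O(\beta_j(x))$ in $L^2$. Since $\partial_i\bar h=E_x[h\pi_i]$ and $\partial_i\partial_j\bar h=E_x[h\pi_{ij}]$, we obtain from \eqref{scores}
\begin{gather*}
\bar h=h\{1+O(\beta_1)\},\qquad|\nabla\bar h|+|\nabla^2\bar h|\le C\beta_1h,\\
\frac{\partial_i\bar h}h=\frac{\partial_ih}h+O(\omega^{c_0}\beta_1+\beta_2),\qquad
\frac{\partial_i^2\bar h}h=\frac{\partial_i^2h}h+O(\omega^{c_0}\beta_1+\beta_3).
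\end{gather*}
Let $\|\cdot\|_x$ be the $C^1$ norm on the ball of radius $2$ about $x$. The $\beta_j$, extended by symmetry, vary by a bounded factor on this ball. So $v=w^h-w=-2\nabla\ln\bar h$ satisfies
\begin{align}\label{vbounds}
\|v\|_x\le C\beta_1,\qquad|\partial_iv_i|\le C(\beta_2+\omega^{c_0}\beta_1),
\end{align}
and
\begin{align}\label{Qbar}
\sum_i\frac1{d_i^2}\Big(\frac{v_i^2}2-2\partial_iv_i\Big)=\mathcal Q(\bar h)=\mathcal Q(h)+O(\omega^{c_0}\beta_1+\delta\beta_2).
\end{align}
In particular $|v|\le C\eps$. For fixed small $\eps$, $h$ satisfies \eqref{growth} with $k=q-2$. By Lemma \ref{le.blyth}, $\hS_*$ is admissible.

Thirdly, we bound $U(1/w^h)$. We can write
\begin{align}\label{Usplit}
U(\phi)=\sum_{i<j}\frac{2(\phi_i-\phi_j)}{\sinh(x_i-x_j)}+\sum_i\big\{w_i\phi_i-\ln(d_i\phi_i)-1+2\partial_i\phi_i\big\}.
\end{align}
If a $C^1$ map $\varphi:\mathbb R^q\to\mathbb R^q$ commutes with permutations, then
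\begin{align}\label{wall}
\frac{|\varphi_i-\varphi_j|}{\sinh(x_i-x_j)}\le C\omega\,\|\varphi\|_x\qquad(i<j).
\end{align}
This is clear if $x_i-x_j\ge1$. Otherwise $\omega\ge1/e$, and $\varphi_j(x)$ is the value of $\varphi_i$ at the point obtained by exchanging $x_i$ and $x_j$, so the mean value theorem applies.

When $\phi$ changes from $1/w$ to $1/(w+v)$, the first sum in \eqref{Usplit} therefore changes by $O(\omega\beta_1)$. Since $\partial_iw_i=O(\omega)$, the $i$th term of the second sum changes by
\[
\frac1{w_i^2}\Big(\frac{v_i^2}2-2\partial_iv_i\Big)+O\big(|v_i|^3+|v_i\,\partial_iv_i|+\omega|v_i|\big).
\]
Use $w_i=d_i+O(\omega)$, Proposition \ref{pr.key} and \eqref{super}--\eqref{Qbar}. For $\delta_0$ small enough, we get
\[
U(1/w^h)\le-c(\omega+\beta_2)+C\omega^{c_0}(\beta+\delta\gamma).
\]

Finally, fix $\delta$ and let $\eps\to0$. As $\gamma\ge\eps\omega^\delta$ and $\delta\le c_0$, we have $\omega^{c_0}\beta\le q\eps\gamma\le q\eps\delta^{-2}\beta_2$. For any $\omega_0>0$, distinguishing $\omega\le\omega_0$ from $\omega>\omega_0$ gives
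\[
\omega^{c_0}\delta\gamma\le\omega_0^{c_0}\delta^{-1}\beta_2+q\eps\,\omega/\omega_0 .
\]
Choosing $\omega_0$ and then $\eps$ small, we obtain
\begin{align}\label{slack}
U(1/w^h)\le-\tfrac c2\,(\omega+\beta_2)<0 .
\end{align}
Proposition \ref{pr.ure} completes the proof. \qed
\end{proof}

We have not computed numerical thresholds for $\delta$ and $\eps$, and we do not claim that $\hS_0$ itself is admissible when $q\ge3$.

\subsection{Admissibility is not symmetric in $n$ and $r$}

The estimator $\hS_*$ is admissible for $n<r$ because its prior does not involve $\bm D$. We now show that some restriction of this kind is necessary.

\begin{theorem}\label{th.fail}
Let $m>q\ge2$.
\begin{enumerate}[$(a)$]
\item If the $\ln\phi_i$ are bounded and $\hS_\phi$ is admissible for $(n,r)=(q,m)$, then it is admissible for $(n,r)=(m,q)$.
\item There is a smooth $\tilde\phi$, with bounded $\ln\tilde\phi_i$, such that $\hS_{\tilde\phi}$ is minimax in both models, admissible for $(n,r)=(m,q)$, and inadmissible for $(n,r)=(q,m)$.
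\end{enumerate}
\end{theorem}

\begin{proof}
If $\hS_\phi$ is dominated for $(n,r)=(m,q)$, Proposition \ref{pr.range}, applied in a fixed column space, gives a $\phi'$ with no larger risk which is not almost everywhere equal to $\phi$. By strict convexity, $(\phi+\phi')/2$ has everywhere a smaller risk than $\phi$. By Proposition \ref{pr.exchange}, this remains true for $(n,r)=(q,m)$. This proves $(a)$.

For $(b)$, let $\lambda_1\le\dots\le\lambda_q$ now denote the increasing eigenvalues of a $q\times q$ matrix. Fix $\delta$ and $\eps$ as in Theorem \ref{th.adm}. For $0<\eta<1$, put
\[
\mathcal N_\eta=\{\lambda_2<(1+\eta)\lambda_1,\ \lambda_q<3\lambda_1\},\qquad g=h(y)\,\bm 1_{\{\tilde\Om\notin\mathcal N_\eta\}},\qquad\tilde\phi=1/w^g .
\]

First, we show that this small change of the prior preserves minimaxity. If $\tilde\Om\in\mathcal N_\eta$, then $x_1-x_q\le\ln3+2\|\ln\tilde{\bm T}\|$. By \eqref{tails}, $p_\eta(x):=P_x(\tilde\Om\in\mathcal N_\eta)\le Ce^{-(x_1-x_q)/16}$. The eigenvalues of $\tilde\Om$ are almost surely distinct. By scale invariance and Dini's theorem, $p_\eta\to0$ as $\eta\to0$, uniformly for bounded $x_1-x_q$. Since $\beta_2\ge\delta^2\eps e^{-(x_1-x_q)/64}$, it follows that $\sup_xp_\eta^{1/2}/\beta_2\to0$.

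By the Cauchy--Schwarz inequality, $\bar h-E_x[g]$ and its derivatives of order at most two are $O(h\,p_\eta^{1/2})$. Thus $\|w^g-w^h\|_x=o(\beta_2)$ uniformly in $x$. By \eqref{Usplit}--\eqref{slack}, $U(\tilde\phi)<0$ for small $\eta$, and $g$ satisfies \eqref{growth} with $k=q-2$. Fix such an $\eta$. Then $\hS_{\tilde\phi}$ is minimax in both models and, by Lemma \ref{le.blyth}, admissible for $(n,r)=(m,q)$.

Let $\tilde\mu$ be the image of $g\,d\bm A\,d\bm D$ under $\tilde\Om$. Define an open set and a compact set by
\[
\mathcal B=\{1<\lambda_1,\ \lambda_q<2\},\qquad\mathcal B_\eta=\{1\le\lambda_1,\ \lambda_q\le2,\ \lambda_2-\lambda_1\le\eta/2\}\subset\mathcal N_\eta .
\]
Considering neighborhoods of diagonal matrices $\bm A$ and of $\bm D=0$, we see that
\begin{align}\label{hole}
\tilde\mu(\mathcal B)>0=\tilde\mu(\mathcal B_\eta).
\end{align}

Secondly, let $(n,r)=(q,m)$ and suppose that $\hS_{\tilde\phi}$ is admissible. We show that $\tilde\mu$ is a vague limit of positive combinations of the $\mu_{\Sg}$, by the argument of \cite{Stein55} and \cite{Farrell}. Only invariant competitors are used, so we may take $p=r$. The set $\mathcal D$ of the $\phi$ with $1/2\le\phi_i/\tilde\phi_i\le2$ is convex and weakly compact in $L^2(Kf_{\bm I}\,dx)$. On it,
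\[
\Delta(\phi,\Sg)=R(\hS_\phi,\Sg)-R(\hS_{\tilde\phi},\Sg)
\]
is convex and continuous in $\phi$, hence weakly lower semicontinuous. For $k\ge1$, no $\phi\in\mathcal D$ satisfies both $\Delta(\phi,\bm I)+1/k\le0$ and $\Delta(\phi,\Sg)\le0$ for all $\Sg$. By compactness, finitely many of these constraints are already incompatible. By the minimax theorem, a convex combination of their left--hand sides is positive on $\mathcal D$. Taking $\phi=\tilde\phi$ shows that the first constraint has a positive weight.

Dividing by this weight, we obtain a positive combination $f_k\ge f_{\bm I}$ of the $f_{\Sg}$ such that $\mathcal R(\tilde\phi,f_k)-\mathcal R(\phi,f_k)\le1/k$ on $\mathcal D$. Maximizing pointwise over $\phi$ gives
\[
\int_{\cC}\sum_i\Psi(\tilde\phi_iw_i^{f_k})\,Kf_{\bm I}\,dx\le\frac1k,\qquad\Psi(u)=\max_{1/2\le t\le2}\{(1-t)u+\ln t\}.
\]
The function $\Psi$ is convex and nonnegative, and it vanishes only at $1$. So $w^{f_k}\to w^g$ almost everywhere along a subsequence. By \eqref{laplace}, the $\ln f_k$ are convex symmetric functions of $l\in(0,\infty)^q$. Their gradients converge almost everywhere to that of $\ln f_g$, and by monotonicity they are locally bounded, uniformly in $k$. Hence $c_kf_k\to f_g$ pointwise for suitable constants $c_k>0$. The measures in \eqref{laplace} are orthogonally invariant, so their Laplace transforms converge at every positive definite matrix. The continuity theorem gives the claimed vague convergence.

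Thirdly, we show that, with $b=\eta/4$ and for every $\Sg$,
\begin{align}\label{compress}
\mu_{\Sg}(\mathcal B)\le\pi^2b^{-2q}\,\mu_{\Sg}(\mathcal B_\eta).
\end{align}
Since $\mathcal B$ is open and $\mathcal B_\eta$ is compact, this inequality passes to vague limits. It therefore contradicts \eqref{hole}, which will finish the proof.

A uniform compression from dimension $m$ to dimension $q$ can be performed through dimension $q+1$. So it suffices to consider the compression to a uniform hyperplane of a matrix with eigenvalues $\theta_1\le\dots\le\theta_{q+1}$. By passing to limits, we may assume these to be distinct. The eigenvalues of the compression then have the Dixon--Anderson density (\citealp{Anderson}; \citealp[Section 4.2]{Forrester}), proportional to
\[
\prod_{i<j}(\lambda_j-\lambda_i)\prod_{i,k}|\lambda_i-\theta_k|^{-1/2},\qquad\theta_i<\lambda_i<\theta_{i+1}.
\]
We may assume $1<\theta_2<2$, since otherwise $\mathcal B$ has probability zero. For $i=1,2$, let $I_i=(\theta_i,\theta_{i+1})\cap(1,2)$. Let $J_i$ be the set of the points of $I_i$ whose distance to $\theta_2$ is between $b|I_i|$ and $2b|I_i|$. Given the other eigenvalues, the density of $\lambda_i$ is proportional to
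\[
F(u)=\frac1{\sqrt{(u-\theta_i)(\theta_{i+1}-u)}}\ \prod_{j<i}\frac{u-\lambda_j}{\sqrt{u-\theta_j}}\ \prod_{j>i}\frac{\lambda_j-u}{\sqrt{\theta_{j+1}-u}} .
\]
Let $u\in I_i$ and $u'\in J_i$. Each of the $q-1$ factors in the two products increases with the distance to $\lambda_j$. If $u'$ is closer to $\lambda_j$ than $u$, then the denominator is smaller at $u'$, and $|u'-\lambda_j|\ge b|u-\lambda_j|$. So each factor at $u'$ is at least $b$ times its value at $u$. Comparing also the first factors, we get
\[
F(u)\le\frac{b^{1-q}\,|I_i|}{\sqrt{(u-\inf I_i)(\sup I_i-u)}}\,F(u').
\]
Integration gives $\int_{I_i}F\le\pi b^{-q}\int_{J_i}F$. Apply this to $\lambda_1$ and then to $\lambda_2$. As $\lambda_2-\lambda_1\le2b=\eta/2$ on $J_1\times J_2$, we obtain \eqref{compress}. \qed
\end{proof}

By Proposition \ref{pr.exchange}, the estimator in part $(b)$ is admissible in the conditional problem given $\bm V$, for every $\bm V$, and yet it is inadmissible. This resembles the paradox of \cite{Brown90}, although $\bm V$ is not ancillary. The proof does not exhibit the dominating estimator.

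\section{Numerical study}\label{numerical}

The estimator $\bm S/m$ has the constant risk $q\ln m-\kappa_m$. For a minimax estimator, such as $\hS_0$ or $\hS_*$, the percentage reduction in average loss (PRIAL) relative to $\bm S/m$ is therefore at least
\begin{align}\label{prial}
100\times\frac{q\ln m-\sum_i\ln d_i}{q\ln m-\kappa_m}
\end{align}
at every $\Sg$. By Theorem \ref{th.minimax}, no estimator can guarantee more. Table \ref{tab} gives rounded values of these closed forms for the pairs $n<r$ considered by \cite{HL}. No new simulation is involved.

\begin{table}[!htb]
\centering
\begin{tabular}{lrrrr}
$r$ & 40 & 50 & 60 & 150\\
\hline\hline
Risk of $\bm S/m$ & 16.82 & 12.13 & 9.55 & 3.33\\
Minimax risk $M(n,r)$ & 13.35 & 10.10 & 8.20 & 3.13\\
Guaranteed PRIAL \eqref{prial} & 20.7 & 16.8 & 14.2 & 6.1\\
Largest reported Haff type PRIAL & 17.1 & 14.2 & 12.3 & 7.6\\
\hline
\end{tabular}
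\caption{Values for $n=30$. The last row is taken from Table 1 of \cite{HL}.}
\label{tab}
\end{table}

For $r=40$, $50$ and $60$, the guarantee exceeds every PRIAL reported there for the Haff type estimators. For $r=150$ it does not. Knowledge of the rank matters more than these gains. If one only knows that $40\le r\le150$, the maximum in \eqref{price} is about $7.9$, attained near $s=81$. This is more than twice the minimax risk at $r=150$.

\end{document}
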